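# Kernel density estimators using efficient bandwidth matrices can diverge almost everywhere in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel density estimators whose bandwidth matrix is selected from i.i.d. data in dimension $d\ge3$, using a bounded, radially nonincreasing kernel. For a typical density on the unit cube with a given bound, in the sense of Baire category, unconstrained unbiased cross validation gives an $L_2$ consistent estimator which fails to converge, even in probability, at almost every point of the cube. This also happens for uniform distributions on suitable Borel sets. The same divergence holds for every selector whose integrated squared error is, with probability tending to one, at most the optimal MISE plus a prescribed null sequence. Hence a sharp oracle inequality over bandwidth matrices, valid uniformly over these densities, is incompatible with almost everywhere consistency. The case $d=2$ remains open.

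**keywords.** multivariate kernel density estimator, random bandwidth matrix, cross validation, pointwise divergence, Besicovitch set.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $\mathbb R^d$. For a kernel $K$ and a symmetric positive definite bandwidth matrix $H$, the kernel density estimator (KDE) is

$$\hat f_{n,H}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=\frac{K(H^{-1}x)}{\det H}.\tag{1.1}$$

A diagonal $H$ amounts to a bandwidth vector, whereas a full matrix also allows the window to rotate. The unbiased cross validation (UCV) selector minimizes

$$UCV(H)=\int\hat f_{n,H}^2-\frac2{n(n-1)}\sum_{i\ne j}K_H(X_i-X_j).\tag{1.2}$$

Stone (1984) proved that the UCV bandwidth vector is asymptotically optimal in $L_2$ when $f$ and its marginals are bounded. No smoothness is needed. Duong and Hazelton (2005) developed cross validation for full matrices, and Varet et al. (2019) proved an oracle inequality for another matrix selector.

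For pointwise error, Devroye and Penrod (1984) gave conditions on a random scalar bandwidth under which the KDE is consistent almost everywhere for every density. Einmahl and Mason (2005) obtained bounds which are uniform in the bandwidth. Dutta and Saha (2017) proved exponential bounds on $P(|\hat f(x)-f(x)|>\epsilon)$ for smooth $f$, when the bandwidth vector is selected from a box of order $n^{-1/(d+4)}$. They asked what happens when the criterion is optimized without such a constraint.

We take up that question for full matrices and, as in Stone's theorem, for bounded densities. For $d\ge3$, pointwise consistency can fail completely. There are uniform distributions for which the UCV estimator satisfies

$$\limsup_{n\to\infty}P\big(|\hat f_{n,\hat H}(x)-f(x)|>1\big)=1$$

at almost every point of the unit cube. A better estimate of the risk would not help, since the matrix minimizing the true MISE has the same defect. Devroye (1989) found densities with infinite peaks for which UCV is inconsistent. We know of no earlier example of almost everywhere divergence with a bounded density.

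It is classical that averages over arbitrarily oriented rectangles need not converge almost everywhere for a bounded function (Nikodym (1927), Busemann and Feller (1934)). In those examples the windows are chosen to be bad. Here one window serves all $x$, and it must be nearly the best among all ellipsoids. We therefore need a density which makes each window of a bad family optimal at some sample size. We construct it from a quasi-periodic Besicovitch configuration, obtained by means of a number field, and a recursion which identifies the optimal windows.

### 1.1 Notation and Assumptions

We write $\|\cdot\|_p$ for the $L_p$ norm, $\|\cdot\|$ for the Euclidean and operator norms, and $|S|$ for the Lebesgue measure of $S$, or its normalized Haar measure on a torus. Fourier transforms and coefficients are marked by a tilde. The constant $C$ may change from line to line.

Fix $B>1$ and put $Q=[0,1]^d$. Let $\mathcal D$ be the set of densities with $0\le f\le B1_Q$. Let $\mathcal U\subset\mathcal D$ consist of the uniform densities $B1_A$, where $A\subset Q$ and $|A|=1/B$. Both are complete metric spaces under the $L_1$ distance.

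Fix $0<\beta\le\infty$, and let $\mathcal H_n$ be the set of symmetric positive definite matrices with $\det H\ge n^{-\beta}$. The value $\beta=\infty$ means that there is no constraint. A *selector* is a sequence $\hat H=\hat H_n$ of measurable functions of $X_1,\dots,X_n$ with values in $\mathcal H_n$. It may depend on $f$. Put $MISE_n(H)=\mathbb E\|\hat f_{n,H}-f\|_2^2$. Given positive numbers $\rho_n\to0$, we call a selector *efficient at $f$ with remainder $\rho_n$* if

$$P\Big(\|\hat f_{n,\hat H}-f\|_2^2\le\inf_{H\in\mathcal H_n}MISE_n(H)+\rho_n\Big)\to1.\tag{1.3}$$

The following assumptions are in force throughout.

**Assumption 1:** $K$ is a bounded density, continuous at $0$, and a nonincreasing function of $\|x\|$.

**Assumption 2:** $X_1,X_2,\dots$ are i.i.d. with density $f\in\mathcal D$.

Assumption 1 covers the Gaussian kernel and the spherical Epanechnikov and uniform kernels.

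## 2 Main results

### 2.1 Efficient selectors

**Theorem 1.** *Let $d\ge3$, $0<\beta\le\infty$ and $\rho_n\to0$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal D$, whose intersection with $\mathcal U$ is a dense $G_\delta$ in $\mathcal U$, with the following property. If $f\in\mathcal G$ and $\hat H$ is any selector efficient at $f$ with remainder $\rho_n$, then for almost every $x\in Q$*

$$\limsup_{n\to\infty}P\big(|\hat f_{n,\hat H}(x)-t|<\epsilon\big)=1\qquad\text{for all }t\in[0,B],\ \epsilon>0.\tag{2.1}$$

*Moreover, with probability one, for almost every $x\in Q$ every number in $[0,B]$ is a limit point of $\hat f_{n,\hat H}(x)$. Both statements also hold for $(K_{\hat H}*f)(x)$.*

**Corollary 1.** *Let $d\ge3$ and $\rho_n\to0$. Suppose that a selector satisfies*

$$\mathbb E\|\hat f_{n,\hat H}-f\|_2^2\le(1+\rho_n)\inf_{H\in\mathcal H_n}MISE_n(H)+\rho_n$$

*for each $f\in\mathcal U$ and all large $n$. Then, for some $f\in\mathcal U$, the sequence $\hat f_{n,\hat H}(x)$ fails to converge in probability at almost every $x\in Q$.*

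### 2.2 Cross validation

By a UCV selector over a family of matrices we mean any selector which minimizes (1.2) over the family to within $1/n$ whenever the infimum is finite.

**Theorem 2.** *Let $0<\beta\le\infty$, and let $\hat H$ be a UCV selector over $\mathcal H_n$.*

*(i) For every $d$ and every $f\in\mathcal D$, $\hat H$ is efficient with remainder $n^{-1/5}$, and $\|\hat f_{n,\hat H}-f\|_2\to0$ completely.*

*(ii) If $d\ge3$, the conclusions of Theorem 1 hold for $\hat H$ on dense $G_\delta$ subsets of $\mathcal D$ and of $\mathcal U$. In particular, there is a uniform density $f=B1_A$ such that, for almost every $x\in Q$,*

$$\limsup_{n\to\infty}P\big(|\hat f_{n,\hat H}(x)-f(x)|>\epsilon\big)=1\qquad\text{for all }0<\epsilon<B.$$

The next result follows from classical tools. We include it to show that the freedom to rotate is responsible for the divergence.

**Theorem 3.** *Let $d\ge1$, $0<\beta<1$ and $f\in\mathcal D$. If $\hat H$ is a UCV selector over the diagonal matrices in $\mathcal H_n$, then $\hat f_{n,\hat H}(x)\to f(x)$ completely for almost every $x\in Q$. For a UCV selector over all of $\mathcal H_n$, complete convergence holds at each continuity point $x\in Q$ of $f$.*

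**Remark 1.** (i) One may take $\beta=d/(d+4)$. The windows then have at least the order of volume used by Dutta and Saha (2017). Under this same constraint, UCV over vectors converges almost everywhere for every $f\in\mathcal D$, while for $d\ge3$ UCV over matrices typically diverges almost everywhere.

(ii) The proof of Theorem 2 applies equally to the matrices minimizing the true MISE or the true integrated squared error.

(iii) The densities in Theorem 1 are very irregular, so there is no conflict with results which assume smoothness. The theorem limits what can be guaranteed for all bounded densities. It makes no claim about moderate sample sizes.

(iv) The proof needs a third coordinate in Lemmas 3 and 4. We do not know whether Theorem 1 holds for $d=2$.

## 3 Proofs

### 3.1 Lemmas and their proofs

Lemmas 1 and 2 reduce the problem to a deterministic one. Lemmas 3 and 4 construct the geometric configuration, and Lemma 5 iterates it. Lemmas 6 and 7 prepare the category argument.

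Put $f_H=K_H*f$, $\gamma=\min(\beta,1)$, and

$$V_n(H)=\frac{\|K\|_2^2}{n\det H},\qquad R_n(H,f)=\|f_H-f\|_2^2+V_n(H),\qquad R_n^*(f)=\inf_{H\in\mathcal H_n}R_n(H,f).$$

For $f\in\mathcal D$ we have

$$0\le R_n(H,f)-MISE_n(H)\le B/n,\qquad R_n^*(f)\le4B+\|K\|_2^2,\qquad R_n^*(f)\to0.\tag{3.1}$$

The first difference equals $\|f_H\|_2^2/n$. For the other two statements take $H=I$ and $H=n^{-\gamma/(2d)}I$. If $Y$ has density $K$, projection on a leading eigenvector of $H$ gives

$$\sup_{f\in\mathcal D}\|f_H\|_2^2\le\sup_{f\in\mathcal D}\|f_H\|_\infty\le B\sup_aP\big(|Y_1-a|\le\sqrt d/\|H\|\big)\to0\quad\text{as }\|H\|\to\infty.\tag{3.2}$$

**Lemma 1.** *For each $n\ge2$ there are at most $Cn^C$ pairs of Borel sets $S^-\subset S^+\subset[-1,1]^d$, with $|S^+\setminus S^-|\le Cn^{-2}$, such that every open or closed ellipsoid $S$ centered at $0$ satisfies $S^-\subset S\cap[-1,1]^d\subset S^+$ for one of the pairs.*

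*Proof.* We work inside $[-1,1]^d$. Put $\delta=n^{-2}$, and let the boundary of $S$ be $x^TAx=1$.

If $\|A\|\ge\delta^{-2}$, then $S\subset\{|u\cdot x|\le\delta\}$ for a unit vector $u$. Take $S^-=\emptyset$ and $S^+=\{|u'\cdot x|\le(1+\sqrt d)\delta\}$, where $u'$ is the nearest point to $u$ in a fixed $\delta$-net of the sphere.

Otherwise round the entries of $A$ to the nearest multiples of $\delta$, obtaining $A'$, and take $S^\pm=\{x^TA'x\le1\pm d^2\delta\}$. Then $S^+\setminus S^-\subset\{|x^TAx-1|\le2d^2\delta\}$. This set has volume $O(\delta)$, because for $0<t'<t$ multiplication by $\sqrt{t'/t}$ maps $\{x^TAx\le t\}$ into $\{x^TAx\le t'\}$ and maps the cube into itself. □

**Lemma 2.** *For $f\in\mathcal D$ and $n\ge2$ there is an event $\Omega_n$, with $P(\Omega_n)\ge1-Cn^{-2}$, on which each of*

$$UCV(H)+\|f\|_2^2-R_n(H,f),\qquad\|\hat f_{n,H}-f\|_2^2-R_n(H,f),\qquad\|\hat f_{n,H}-f_H\|_2^2-V_n(H)$$

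*has absolute value at most $Cn^{-1/4}(1+V_n(H))$ for all positive definite $H$. Here $C$ depends only on $d,B,K$.*

*Proof.* Define

$$U_n(g)=\frac1{n(n-1)}\sum_{i\ne j}g(X_i-X_j),\qquad U_n'(g)=\frac1n\sum_i(g*f)(X_i).$$

Both have mean $\nu(g)=\int(g*f)f$ and depend only on the restriction of $g$ to $[-1,1]^d$.

Let $g=1_S$ and $p\ge2$. The $j$th Doob martingale difference of $\sum_{i\ne l}g(X_i-X_l)$ involves only the terms containing $X_j$. Given $X_j$, these form two binomial counts with means at most $nB|S|$. The difference therefore has $L_p$ norm at most $C_p(n|S|+1)$. Burkholder's inequality $\|\sum\Delta_j\|_p\le C_p(\sum\|\Delta_j\|_p^2)^{1/2}$ gives

$$\|U_n(1_S)-\nu(1_S)\|_p\le C_pn^{-1/2}(|S|+1/n).$$

The same bound holds for $U_n'$, whose summands lie in $[0,B|S|]$.

Apply Markov's inequality, with $p$ large, to all the sets in Lemma 1. With probability at least $1-Cn^{-2}$, both deviations are at most $Cn^{-1/4}(|S|+1/n)$ for all centered ellipsoids $S$.

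Both $K$ and $K*K$ are radially nonincreasing. Integrating over level sets, we find that for $g=K_H$ and $g=(K*K)_H$ both deviations are at most $Cn^{-1/4}(1+V_n(H))$. The lemma now follows from the identities

$$\|\hat f_{n,H}\|_2^2=V_n(H)+\tfrac{n-1}nU_n((K*K)_H),\qquad\int\hat f_{n,H}f=U_n'(K_H),\qquad\int\hat f_{n,H}f_H=U_n'((K*K)_H),$$

together with $\nu(K_H)=\int f_Hf$ and $\nu((K*K)_H)=\|f_H\|_2^2$. □

The next lemma uses the Perron tree of Schoenberg (1962), in the dyadic form of Keich (1999), and the second moment computation of Córdoba (1977). We keep track of the constants because the inequality $2\log2<2$ will be essential.

**Lemma 3.** *Let $w=2^{-N}N^{-1/2}$, $\eta=N^{-1/4}$ and $J=[-8\eta,1+8\eta]$. There is a random tube*

$$T=\{(s,y,z)\in\mathbb R^3:\ 0\le y-\alpha s+\psi\le w,\ \ 0\le z-\varphi s\le1\},$$

*with $\alpha$ continuously distributed, such that the following hold as $N\to\infty$. Here $T'$ is an independent copy of $T$.*

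*(i) $T\cap\{0\le s\le1\}$ lies in a nonrandom set of volume at most $(1+o(1))/N$.*

*(ii) $\mathbb E|T\cap T'|\le(2\log2+o(1))Nw^2$.*

*(iii) $\mathbb E|T\cap T'\cap\{s\notin J\}|=o(Nw^2)$.*

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_N$ be fair binary digits and let $u,\varphi$ be uniform on $[0,\eta]$, all independent. Put

$$\theta=\sum_{k=1}^N\varepsilon_k2^{-k},\qquad\psi=\sum_{k=1}^N\frac kN\varepsilon_k2^{-k},\qquad\alpha=\theta+wu.$$

(i) Write $sN=l+x$, with $l\in\{0,\dots,N-1\}$ and $0\le x<1$. On $T$ we have $0\le z\le1+\eta$ and

$$y\in\sum_k\varepsilon_k2^{-k}(s-k/N)+[0,2w].$$

If $l\ge1$, fix the first $l-1$ digits. The remaining terms range within an interval of length

$$\frac{2^{-l}}N\sum_{j\ge0}2^{-j}|j-x|=\frac{2^{1-l}}N.$$

So the possible values of $y$ have measure at most $1/N+2^lw$. For $l=0$ the bound is $2/N+2w$. Integration over $s$ gives (i).

(ii) Let $\Delta$ denote a difference between the two copies. If $\Delta\theta=0$, then $|s|\le1/\max(|\Delta u|,|\Delta\varphi|)$ on $T\cap T'$. This case contributes $O(2^{-N}w/\eta)=O(N^{3/4}w^2)$ to the expectation.

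If $\Delta\theta\ne0$, then $|T\cap T'|\le w^2/|\Delta\alpha|$ and $|\Delta\alpha|\ge(1-N^{-3/4})|\Delta\theta|$. Since $P(|\Delta\theta|=j2^{-N})\le2^{1-N}$,

$$\mathbb E\big[|\Delta\theta|^{-1};\Delta\theta\ne0\big]\le2\sum_{j\le2^N}1/j\le2+2N\log2.$$

This proves (ii).

(iii) Suppose that the digits first differ at place $k$. Then $|\Delta\psi-(k/N)\Delta\theta|\le2^{1-k}/N$. Hence, on $T\cap T'$,

$$|s-k/N|\,|\Delta\alpha|\le2^{1-k}/N+2w\le4\eta^22^{-k}.$$

For large $N$ this forces $s\in J$ unless $|\Delta\theta|<\eta2^{-k}$. At most $2^kj$ ordered pairs of digit strings first differ at $k$ and have $|\Delta\theta|=j2^{-N}$. The exceptional pairs therefore contribute at most

$$4^{-N}\sum_{k=1}^N\ \sum_{1\le j<\eta2^{N-k}}2^kj\cdot\frac{2w^22^N}j\le2\eta Nw^2.$$

The case $\Delta\theta=0$ was bounded above. □

For a subgroup $\Gamma\subset\mathbb Z^p$, let $\mathsf P_\Gamma$ be the projection of $L_2(\mathbb T^p)$ which keeps the Fourier coefficients in $\Gamma$. It averages over the cosets of the annihilator of $\Gamma$, and so it preserves positivity.

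The next lemma places tubes on a torus so that all their intersections lie in a very small set $E$. Tubes which meet near the origin can meet again near torsion points. A number field without prime ideals of small norm makes these extra meetings rare. Such fields were used for a different purpose by Lenstra (1977).

**Lemma 4.** *Let $\kappa_0>0$. There exist*

- *an injective homomorphism $\iota:\mathbb Z^{p_0}\to\mathbb R^3$ whose image spans $\mathbb R^3$,*
- *distinct planes $\Pi_1,\dots,\Pi_M$ through $0$,*
- *Borel sets $E,A_1,\dots,A_M\subset\mathbb T^{p_0}$ and numbers $\epsilon_0,W\in(0,1)$,*

*such that, with $\Gamma_i=\iota^{-1}(\Pi_i)$ and $A=\bigcup_iA_i$:*

*(i) $\mathsf P_{\Gamma_i}1_{A_i}=1_{A_i}$, $\mathsf P_{\Gamma_i}1_E\ge\epsilon_0$ on $A_i$, and $A_i\cap A_j\subset E$ for $i\ne j$;*

*(ii) $0<|E|\le\kappa_0\epsilon_0|A|$ and $|A\cup E|<1$;*

*(iii) $\|\mathsf P_{\Gamma_i}1_{A_i\setminus E}\|_2^2=W$ for every $i$;*

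*(iv) $\|\mathsf P_\Gamma1_E\|_2^2\le b:=|E|/(4M^2)$ for every subgroup $\Gamma$ of rank less than $p_0$.*

*Proof. Step 1: tubes in $\mathbb R^{3D}$.* Put $m=10/\kappa_0$. Since $\log2<1$, we can choose an integer $D\ge3$ with $6m(\log2)^D\le1/m$. In the notation of Lemma 3, let

$$M=\lceil m(Nw)^{-D}\rceil,\qquad U=Mw^D\sim mN^{-D}.$$

Take independent sets $T_1,\dots,T_M$, each a product of $D$ independent tubes. With coordinatewise multiplication,

$$T_i=\{(s,y,z)\in(\mathbb R^D)^3:(y-\alpha_is,\ z-\varphi_is)\in S_i\},$$

where $S_i$ is a box of volume $w^D$.

Let $Z$ be the union of all the sets $T_i\cap\{s\in J^D\}$ and all $T_i\cap T_j$ with $i\ne j$. Split $Z$ according as $s\in[0,1]^D$, $s\in J^D\setminus[0,1]^D$ or $s\notin J^D$. Since $M^2(Nw^2)^D\sim mU$, Lemma 3 gives

$$\mathbb E|Z|\le(1/m+o(1))U,\qquad\mathbb E\sum_{i\ne j}|T_i\cap T_j|\le\big(m(2\log2)^D+o(1)\big)U.$$

By Markov's inequality we can fix a large $N$ and a realization such that

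$$|Z|\le3U/m,\qquad\sum_{i\ne j}|T_i\cap T_j|\le3m(2\log2)^DU,\tag{3.3}$$

and such that no coordinate of $\alpha_i-\alpha_j$ vanishes for $i\ne j$. The sets in (3.3) are then bounded, and their volumes are continuous under small changes of the slopes $\alpha_i,\varphi_i$.

*Step 2: arithmetic slopes.* There is a totally real number field $\mathbb F$ of degree $D$ in which every prime $\ell\le M$ remains prime. Indeed, by the Chinese remainder theorem, choose a monic integer polynomial which is irreducible modulo each such $\ell$ and whose coefficients are within $M!$ of those of $\prod_{j=1}^D(X-jt)$. For large $t$ its signs alternate at the points $(j+\frac12)t$, $0\le j\le D$, so its roots are real. By the Dedekind–Kummer theorem a root generates the required field.

Regard the ring of integers $\mathcal O$ as a lattice in $\mathbb R^D$ through the real embeddings. Choose pairs $(\bar a_i,\bar b_i)$ independently from the Haar measure on $\prod_{\ell\le M}(\mathcal O\otimes\mathbb Z_\ell)^2$. Let $q_{ij}$ be the largest positive integer, with all prime factors at most $M$, which divides both $\bar a_i-\bar a_j$ and $\bar b_i-\bar b_j$. Then $P(q_{ij}=q)\le q^{-2D}$, so

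$$\mathbb E(q_{ij}^D-1)\le\sum_{q\ge2}q^{-D}\le2^{1-D}.$$

By (3.3) and the choice of $D$, we can fix these pairs so that all $q_{ij}$ are finite and

$$|Z|+\sum_{i\ne j}(q_{ij}^D-1)|T_i\cap T_j|<5U/m.\tag{3.4}$$

Put $q_0=M!\prod_{i<j}q_{ij}$. For large $L$, choose distinct $a_i\in\mathcal O$ with $a_i\equiv\bar a_i\pmod{q_0}$ and $a_i/L$ close to $\alpha_i$. Let $q_1$ be the product of the primes greater than $M$ which divide the norm of some $a_i-a_j$, $i\ne j$. For large $L'$, choose $b_i\in\mathcal O$ with

$$b_i\equiv\bar b_i\pmod{q_0},\qquad b_i\equiv i\pmod{q_1},$$

and $b_i/L'$ close to $\varphi_i$. No prime ideal above a prime greater than $M$ divides both $a_i-a_j$ and $b_i-b_j$. The smaller primes remain prime in $\mathcal O$. Therefore

$$(a_i-a_j)\mathcal O+(b_i-b_j)\mathcal O=q_{ij}\mathcal O.\tag{3.5}$$

Replace the slopes by $a_i/L$ and $b_i/L'$. If the approximations are close enough, (3.4) remains true.

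*Step 3: the torus.* Let $G=\mathbb R^D/\mathcal O$, and identify $G^3$ with $\mathbb T^{p_0}$, where $p_0=3D$. Its characters are the triples $k=(k_1,k_2,k_3)$ with entries in the trace dual of $\mathcal O$, which is a subgroup of $\mathbb F$. Define $\iota(k)$ by applying the first real embedding to each entry. This map is injective and its image spans $\mathbb R^3$.

The character $k$ annihilates the subtorus $Y_i=\{(s,a_is,b_is):s\in G\}$ exactly when $k_1+a_ik_2+b_ik_3=0$. Under the first embedding this equation defines a plane $\Pi_i$, and these planes are distinct. By (3.5), $Y_i\cap Y_j$ consists of the points of $Y_i$ with $q_{ij}s=0$. There are $q_{ij}^D$ of them.

For small $r>0$ define $\pi_r(s,y,z)=(rs,rLy,rL'z)$ modulo $\mathcal O^3$, and put

$$A_i^0=\pi_r(T_i),\qquad E=\pi_r(Z)\cup\bigcup_{i\ne j}(A_i^0\cap A_j^0).$$

The set $A_i^0$ is invariant under $Y_i$. Let $v$ be the covolume of $\mathcal O$, and put $\epsilon_0=r^D/v$ and $\chi=r^{3D}(LL')^D/v^3$. For small $r$, the map $\pi_r$ multiplies the measure of a fixed bounded set by $\chi$, and

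$$\epsilon_0M|A_i^0|=\chi U\qquad\text{for every }i.$$

In each coset of $Y_i$ contained in $A_i^0$, the points with $s\in[0,r]^D$ belong to $E$. Thus $\mathsf P_{\Gamma_i}1_E\ge\epsilon_0$ on $A_i^0$.

We claim that, for small $r$,

$$A_i^0\cap A_j^0\subset(Y_i\cap Y_j)+\pi_r(T_i\cap T_j).\tag{3.6}$$

At a point of the left side, $((a_i-a_j)s,(b_i-b_j)s)$ is within $O(r)$ of $0$ in $G^2$. This homomorphism of $s$ has injective differential, so $s$ is within $O(r)$ of its finite kernel. Subtract the corresponding point of $Y_i\cap Y_j$. All three coordinates are then $O(r)$, so the defining relations of both tubes lift from the torus to $\mathbb R^{3D}$. This proves (3.6).

The translate by $0$ in (3.6) is already contained in $\pi_r(Z)$. Hence (3.4) gives

$$|E|\le5\chi U/m=\tfrac12\kappa_0\epsilon_0M|A_1^0|.\tag{3.7}$$

By (3.6), $E$ lies within $O(r)$ of a fixed finite set. If $\Gamma$ has rank less than $p_0$, some coordinate map sends its annihilator onto the circle. The image of $E$ under that map has length $O(r)$. Thus $\mathsf P_\Gamma1_E\le Cr$, with $C$ independent of $r$ and $\Gamma$. It follows that $\|\mathsf P_\Gamma1_E\|_2^2\le Cr|E|$, which gives (iv) for small $r$.

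Finally, for every $Y_i$-invariant set $A_i\subset A_i^0$,

$$\|\mathsf P_{\Gamma_i}1_{A_i\setminus E}\|_2^2=\int_{A_i}(1-\mathsf P_{\Gamma_i}1_E)^2\ge(1-Cr)^2|A_i|.$$

For small $r$ we can therefore choose $A_i$ so that this integral equals $W=|A_1^0|/2$. The sets $A_i\setminus E$ are disjoint, so $|A|\ge MW$. Also $|A\cup E|\to0$ as $r\to0$. Together with (3.7), this proves (i)–(iii). □

We next introduce a discrete model of bandwidth selection. In Lemma 7, its cost will describe the volume of the window and its mass will describe the reduction in squared bias.

A *system* consists of

- an injective additive map $k\mapsto\xi_k$ from some $\mathbb Z^p$ into the $\mathbb R^3$ valued polynomials in $\lambda$ without constant term,
- a Borel function $F:\mathbb T^p\to[0,1]$,
- a finite measure $\sigma$ with finite support in $\mathbb Z^p\setminus\{0\}$, whose total mass we denote by $|\sigma|$.

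Its *mass* is the measure given by $\mu(\{0\})=0$ and $\mu(\{k\})=|\widetilde F(k)|^2+\sigma(\{k\})$ for $k\ne0$.

Let $\mathcal R$ be the ring of real rational functions of $\lambda$ which are bounded at infinity. For $S\subset\mathbb Z^p$, let $\mathcal L(S)$ be the $\mathcal R$-module generated by the standard basis $e_1,e_2,e_3$ and the $\xi_k$ with $k\in S$. The *cost* of $S$ is

$$c(S)=\max\{\deg\det(u_1,u_2,u_3):u_1,u_2,u_3\in\mathcal L(S)\}.$$

By multilinearity it suffices to use the generators. The cost is an integer between $0$ and $\bar c=c(\mathbb Z^p)<\infty$, and it is at least $\deg\xi_k$ for each $k\in S$. It does not change when $S$ is replaced by the subgroup it generates.

For an integer $\tau\ge0$ put

$$\mu^*(\tau)=\max\{\mu(S):c(S)\le\tau\}.$$

The maximum exists because the admissible sets form a compact subset of $\{0,1\}^{\mathbb Z^p}$, on which $\mu$ is continuous. A subgroup attaining it is *optimal for $\tau$*. We call $\tau$ *decisive* if $\mathsf P_\Gamma F$ is the same function $G_\tau$ for all optimal subgroups $\Gamma$. Every $\tau\ge\bar c$ is decisive, with $G_\tau=F$. Put

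$$F^*=\max\{G_\tau:\tau\text{ decisive}\}.$$

**Lemma 5.** *For every $0<\kappa<1$ there is a system with $\int F\le\kappa$, $|\sigma|\le\kappa$ and $\int(1-F^*)\le\kappa$.*

*Proof.* Apply Lemma 4 with $\kappa_0=\kappa/(1+\log(1/\kappa))$. The *direction* of $k\ne0$ is the line spanned by the leading coefficient of $\xi_k$. Call a system *spread* if the elements with any one direction have total mass at most $b$. From any spread system we shall construct a spread system, marked by primes, such that

$$\int F'\le\int F+|E|,\qquad|\sigma'|\le|\sigma|+|E|,\qquad\int(1-F'^*)\le(1-\epsilon_0|A|)\int(1-F^*).\tag{3.8}$$

Start from $p=1$, $\xi_k=k\lambda e_1$, $F=0$, $\sigma=0$, and repeat the construction $\lceil\log(1/\kappa)/(\epsilon_0|A|)\rceil$ times. By Lemma 4(ii), the result has the required properties.

*Step 1: the function and its mass.* Put $q=2M+2$ and $A_0=\mathbb T^{p_0}\setminus A$. The new group is

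$$\mathbb Z^{p_0}\times(\mathbb Z^p)^{M+1}\times\mathbb Z^{Mq},$$

with the copies of $\mathbb Z^p$ numbered $0,\dots,M$. Write $(k;h)_j$ for the element with $k$ in the first factor, $h$ in copy $j$, and zeros elsewhere. We identify $k$ with $(k;0)_j$. Denote the basis of the last factor by $g_{jl}$, where $1\le j\le M$ and $1\le l\le q$.

With $\omega,\omega_0,\dots,\omega_M$ the torus variables dual to the first $M+2$ factors, define

$$F'=1_E(\omega)+\sum_{j=0}^M1_{A_j\setminus E}(\omega)F(\omega_j).$$

The sets appearing here partition $\mathbb T^{p_0}$. So $0\le F'\le1$, and the first inequality in (3.8) holds. Apart from the mean, the only Fourier coefficients which can be nonzero are

$$\widetilde{F'}(k)=\Big(1-\int F\Big)\widetilde{1_E}(k)\quad(k\ne0),\qquad\widetilde{F'}((k;h)_j)=\widetilde{1_{A_j\setminus E}}(k)\,\widetilde F(h)\quad(h\ne0).$$

Choose $\delta>0$ such that $M\delta\le b$, and such that $M\delta<W(\mu^*(\tau)-\mu^*(\tau-1))$ for each of the finitely many $\tau\ge1$ at which $\mu^*$ increases. For $1\le j\le M$ put

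$$s_j=(2M+1)b+j\delta-\sum_{k\in\Gamma_j\setminus\{0\}}|\widetilde{F'}(k)|^2.$$

By Lemma 4(iv), $0<s_j\le qb$. Let $W_0=|A_0\setminus E|>0$ and $W_j=W$ for $j\ge1$. Let $\sigma'$ give mass $W_j\sigma(\{h\})$ to $(0;h)_j$ and mass $s_j/q$ to $g_{jl}$. Since $\sum_jW_j\le1$ and $\sum_js_j\le4M^2b=|E|$, the second inequality in (3.8) holds.

*Step 2: the frequencies.* Put

$$N=2M,\qquad T=2M+N\bar c+1,\qquad N_0=12T+1.$$

Let $\pi_j$ be the orthogonal projection on $\Pi_j$, and let $\Lambda_j=\lambda^{T+j}\pi_j+(I-\pi_j)$. Define $\xi'$ additively by

$$\xi'_k=\lambda^T\iota(k),\qquad\xi'_{g_{jl}}=\lambda^{T+j}u_{jl},$$

$$\xi'_{(0;h)_j}=\Lambda_j\Theta_j\xi_h(\lambda^N)\quad(j\ge1),\qquad\xi'_{(0;h)_0}=\Theta_0\xi_h(\lambda^{N_0}).$$

Here the $\Theta_j$ are real $3\times3$ matrices and $u_{jl}\in\Pi_j$. We choose them to satisfy the following conditions, in which $\ell$ runs over the countably many directions of the old system.

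- The $\Theta_j$ are invertible and $\xi'$ is injective.
- The spaces $\Theta_0\ell$, $\pi_j\Theta_j\ell$ and $\mathbb Ru_{jl}$ are pairwise distinct lines, and none contains a nonzero $\iota(k)$.
- The lines $\pi_j\Theta_j\ell$ and $\mathbb Ru_{jl}$ lie in no $\Pi_{j'}$ with $j'\ne j$.

These conditions exclude only countably many Lebesgue null sets. For injectivity, note that the frequency of an element outside $\mathbb Z^{p_0}$ is a nonconstant affine function of the $\Theta_j$ and $u_{jl}$.

If $h$ has direction $\ell$, then $(k;h)_j$ has direction $\pi_j\Theta_j\ell$ for $j\ge1$, and $\Theta_0\ell$ for $j=0$. For fixed $j$ and $\ell$, these elements have total mass at most $b$, since the old system is spread. Each $g_{jl}$ has mass at most $b$. By Lemma 4(iv), the same bound holds for the elements of $\mathbb Z^{p_0}$ in any one direction. Hence the new system is spread.

*Step 3: optimal subgroups which act on $A_i$.* Let $\tau$ be decisive for the old system. The least integer with the same value of $\mu^*$ is also decisive and gives the same $G_\tau$. We may therefore assume that $\tau\le\bar c$, and that either $\tau=0$ or $\mu^*(\tau-1)<\mu^*(\tau)$. Fix $1\le i\le M$ and put

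$$\tau'=2(T+i)+N\tau<3T.$$

For a subgroup $S\subset\mathbb Z^p$ and $j\ge1$, let $\Gamma[j,S]$ be generated by $\Gamma_j$, the $g_{jl}$, and the $(0;h)_j$ with $h\in S$. Its frequencies, as well as $e_1,e_2,e_3$, lie in the image under $\Lambda_j\Theta_j$ of the module generated by $e_1,e_2,e_3$ and the $\xi_h(\lambda^N)$, $h\in S$. Together with Lemma 4(iii), this gives

$$c'(\Gamma[j,S])\le2(T+j)+Nc(S),\qquad\mu'(\Gamma[j,S])=(2M+1)b+j\delta+W\mu(S).\tag{3.9}$$

Now let $\Gamma$ be optimal for $\tau'$. By (3.9),

$$\mu'(\Gamma)\ge(2M+1)b+i\delta+W\mu^*(\tau).\tag{3.10}$$

The group $\Gamma$ contains no $(k;h)_0$ with $h\ne0$, because such a frequency has degree at least $N_0>\tau'$. The subgroup $\Gamma^\circ=\Gamma\cap\mathbb Z^{p_0}$ has rank less than $p_0$, because otherwise its cost would be $3T$.

For $j\ge1$, let $\mathcal B_j$ consist of the $g_{jl}$ and the $(k;h)_j$ with $k\in\Gamma_j$ and $h\ne0$. We claim that some $\Gamma\cap\mathcal B_j$ contains two elements with different directions.

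Suppose not. Then each $\Gamma\cap\mathcal B_j$ has mass at most $b$, and so does $\Gamma^\circ$. The remaining elements of positive mass are of the form $(k;h)_j$ with $j\ge1$, $h\ne0$ and $k\notin\Gamma_j$. For such $k$, Lemma 4(i) gives

$$\widetilde{1_{A_j\setminus E}}(k)=-\widetilde{1_{A_j\cap E}}(k).$$

For fixed $j$ and $h$, the possible $k$ lie in one coset $k_0+\Gamma^\circ$, and

$$\sum_{k\in k_0+\Gamma^\circ}|\widetilde{1_{A_j\cap E}}(k)|^2=\big\|\mathsf P_{\Gamma^\circ}(e^{-2\pi\mathrm ik_0\cdot\omega}1_{A_j\cap E})\big\|_2^2\le\|\mathsf P_{\Gamma^\circ}1_E\|_2^2\le b.$$

As $\sum_h|\widetilde F(h)|^2\le1$, these elements have total mass at most $Mb$. Thus $\mu'(\Gamma)\le(2M+1)b$, contrary to (3.10). The claim follows.

Fix such a $j$, and write $\mathcal L=\mathcal L'(\Gamma)$. The frequency of an element of $\mathcal B_j$ is $\Lambda_jz$, where

$$z=u_{jl}\qquad\text{or}\qquad z=\lambda^{-j}\iota(k)+\Theta_j\xi_h(\lambda^N).$$

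Put $y=\lambda^{-\deg z}z\in\mathcal R^3$. Then $\pi_jy(\infty)$ spans the direction of the element. If the element is in $\Gamma$, then $\Lambda_jy\in\mathcal L$. Since $\mathcal R^3\subset\mathcal L$, also $\lambda^{T+j}\pi_jy\in\mathcal L$. For two elements with different directions, the determinant of the two vectors $\pi_jy$ in a basis of $\Pi_j$ is a unit of $\mathcal R$. Consequently

$$\Lambda_j\mathcal R^3\subset\mathcal L.\tag{3.11}$$

Let $v_j$ be a unit normal to $\Pi_j$. By (3.11), every $u\in\mathcal L$ satisfies

$$\deg(u\cdot v_j)\le\tau'-2(T+j)<T.$$

This excludes from $\Gamma$ all $g_{j'l}$, and all $(k;h)_{j'}$ with $h\ne0$, for $1\le j'\ne j$. Indeed, their frequencies have degree greater than $T$ and their directions are not in $\Pi_j$. It also excludes every $(k;h)_j$ with $k\notin\Gamma_j$, whose normal component has degree $T$ because $N\bar c<T$. Hence

$$\Gamma\cap\operatorname{supp}\mu'\subset\Gamma[j,S],\qquad\text{where }S=\{h:(k;h)_j\in\Gamma\text{ for some }k\in\Gamma_j\}.$$

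By (3.11), $\mathcal L$ contains $\Lambda_j\Theta_j\mathcal R^3$ and all $\Lambda_j\Theta_j\xi_h(\lambda^N)$ with $h\in S$. Therefore $2(T+j)+Nc(S)\le\tau'$, that is,

$$c(S)\le\tau+(i-j)/M.$$

So $c(S)\le\tau$ in all cases, and $c(S)\le\tau-1$ if $j>i$.

Now compare (3.9) with (3.10). The choice of $\delta$ rules out $j>i$, and the term $j\delta$ rules out $j<i$. Thus $j=i$, the subgroup $S$ is optimal for $\tau$, and $\Gamma$ agrees with $\Gamma[i,S]$ on the support of $\mu'$.

It follows that $\mathsf P_\Gamma F'=\mathsf P_{\Gamma[i,S]}F'$. This depends on $S$ only through $\mathsf P_SF=G_\tau$, so $\tau'$ is decisive. For $\omega\in A_i$, Lemma 4(i) gives

$$1-G'_{\tau'}=\big(1-\mathsf P_{\Gamma_i}1_E(\omega)\big)\big(1-G_\tau(\omega_i)\big)\le(1-\epsilon_0)\big(1-G_\tau(\omega_i)\big).\tag{3.12}$$

*Step 4: optimal subgroups which act on $A_0$.* Let $\tau$ be decisive, and now put $\tau'=N_0\tau+6T$. For any subgroup $\Gamma$ of the new group, let $S$ be its projection to copy $0$.

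All the other components of a frequency have degree at most $2T$. Consider $\mathcal L'(\Gamma)$ and the module generated by $e_1,e_2,e_3$ and the $\Theta_0\xi_h(\lambda^{N_0})$, $h\in S$. Each is contained in $\lambda^{2T}$ times the other. Hence

$$|c'(\Gamma)-N_0c(S)|\le6T,$$

and so $c'(\Gamma)\le\tau'$ if and only if $c(S)\le\tau$.

The full inverse image of $S$ has mass $W_0\mu(S)$ plus a constant. An optimal $\Gamma$ therefore agrees, on the support of $\mu'$, with the inverse image of a subgroup optimal for $\tau$. Thus $\tau'$ is decisive, and $G'_{\tau'}$ is obtained from $F'$ by replacing $F(\omega_0)$ with $G_\tau(\omega_0)$. In particular,

$$1-G'_{\tau'}\le1-G_\tau(\omega_0)\qquad\text{for }\omega\in A_0.\tag{3.13}$$

Minimize (3.12) and (3.13) over $\tau$ and integrate. This gives the last inequality in (3.8). □

We return to densities. Put $\rho_n'=2\rho_n+n^{-1/5}$. Call $H\in\mathcal H_n$ *$\eta$-optimal for $(n,f)$* if $R_n(H,f)\le R_n^*(f)+\eta$.

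For $t\in[0,B]$ and $\delta>0$, let $\mathcal G(t,\delta)$ consist of the $f\in\mathcal D$ for which there are integers $n_1,\dots,n_m>1/\delta$, a Borel partition $Q_1,\dots,Q_m$ of $Q$, and a number $\eta>\max_l\rho'_{n_l}$ such that

$$\sum_{l=1}^m\ \sup_{H\ \eta\text{-optimal for }(n_l,f)}\Big\{\int_{Q_l}(f_H-t)^2+V_{n_l}(H)+n_l^{-1/4}\Big\}<\delta.\tag{3.14}$$

**Lemma 6.** *If $f\in\mathcal G(t,\delta)$ and $f_j\in\mathcal D$ converge weakly to $f$ in $L_2$, then $f_j\in\mathcal G(t,\delta)$ for all large $j$. In particular, $\mathcal G(t,\delta)$ is open.*

*Proof.* By (3.1) there is $v>0$ such that every matrix which is $\eta$-optimal for some $(n_l,g)$, $g\in\mathcal D$, has determinant at least $v$. We have

$$\sup_{\det H\ge v}\|K_H*(f_j-f)\|_2\to0.\tag{3.15}$$

For fixed $H$ this follows from dominated convergence on the Fourier side. It is uniform for bounded $\|H\|$, since the corresponding $K_H$ form a compact subset of $L_1$. Large $\|H\|$ is covered by (3.2).

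By (3.15) and the symmetry of $K$,

$$R_n(H,f_j)-\|f_j\|_2^2\to R_n(H,f)-\|f\|_2^2$$

uniformly over $\det H\ge v$. Choose $\eta'$ strictly between $\max_l\rho'_{n_l}$ and $\eta$. For large $j$, every $\eta'$-optimal matrix for $(n_l,f_j)$ is $\eta$-optimal for $(n_l,f)$. By (3.15), inequality (3.14) then holds for $f_j$ and $\eta'$. □

**Lemma 7.** *If $d\ge3$, then $\mathcal G(t,\delta)$ is dense in $\mathcal D$.*

*Proof.* It suffices to approximate a density $g$ which is not constant on $Q$ and satisfies $a\le g\le B-a$ on $Q$ for some $a>0$.

*Step 1: a density with an oscillating variable.* Choose disjoint sets $Q',Q''\subset Q$ of the same small volume $v>0$, and let $Q^0$ be the rest of $Q$. We take $v$ so small that $2vB^2<\delta/2$ and

$$w:=\int_{Q^0}(t-g)^2>0.$$

Take the system of Lemma 5. For small $\kappa$ there are disjoint sets $D_k\subset Q'$ with $|D_k|=2w\sigma(\{k\})/a^2$. Define on $\mathbb R^d\times\mathbb T^p$

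$$\Phi(x,\omega)=g(x)+1_{Q^0}(x)(t-g(x))F(\omega)+a\sum_k1_{D_k}(x)\cos(2\pi k\cdot\omega)+a'1_{Q''}(x),$$

where $a'$ is chosen to make $\iint\Phi=1$. Then $|a'|\le B\kappa/v$. So for small $\kappa$,

$$0\le\Phi\le B1_Q,\qquad\iint|\Phi-g|=O(\kappa).$$

Let $\Phi_k(x)$ be the Fourier coefficients of $\Phi$ in $\omega$. For every subgroup $\Gamma$,

$$\sum_{k\in\Gamma\setminus\{0\}}\|\Phi_k\|_2^2=w\mu(\Gamma).\tag{3.16}$$

Regard $\mathbb R^3$ as a coordinate subspace of $\mathbb R^d$. Given $\lambda_j\to\infty$, put $\chi_{j,k}(x)=\exp(2\pi\mathrm i\,\xi_k(\lambda_j)\cdot x)$. For $\Psi\in L_2(\mathbb R^d\times\mathbb T^p)$, write $g_j\rightsquigarrow\Psi$ if

$$\lim_{N\to\infty}\limsup_{j\to\infty}\Big\|g_j-\sum_{\|k\|\le N}\Psi_k\chi_{j,k}\Big\|_2=0.\tag{3.17}$$

This is a form of the two-scale convergence of Nguetseng (1989).

For $k\ne0$ we have $\|\xi_k(\lambda_j)\|\to\infty$. By the Riemann–Lebesgue lemma, the summands in (3.17) are asymptotically orthogonal. Hence (3.17) implies $\|g_j\|_2\to\|\Psi\|_2$. It also implies that, for each fixed $N$, the squared norm in (3.17) tends to $\sum_{\|k\|>N}\|\Psi_k\|_2^2$. So the relation holds if every subsequence has a further subsequence along which it holds. Two sequences with the same limit differ by $o(1)$ in $L_2$.

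If $g_j^l\rightsquigarrow\Psi^l$ for $1\le l\le m$, $\phi$ is Lipschitz and $S\subset Q$ is Borel, then

$$\int_S\phi(g_j^1,\dots,g_j^m)\,dx\to\int_S\int\phi(\Psi^1,\dots,\Psi^m)\,d\omega\,dx.\tag{3.18}$$

To see this, use (3.17) to reduce to finite sums. The integrand on the right is then Lipschitz in $\omega$, with a constant integrable in $x$. Its Fejér means converge in the norm $\int_S\sup_\omega|\cdot|\,dx$, and the Riemann–Lebesgue lemma applies to each of them.

We can choose $\lambda_j\to\infty$ and $f_j\in\mathcal D$ with $f_j\rightsquigarrow\Phi$. Indeed, let $\Phi^j$ be the $j$th Fejér mean of $\Phi$ in $\omega$. The function $\sum_k\Phi_k^j\chi_{j,k}$ lies between $0$ and $B1_Q$. Take $\lambda_j\ge j$ so large that its integral, and its distances from the sums $\sum_{\|k\|\le N}\Phi_k\chi_{j,k}$ for $N\le j$, are within $1/j$ of their limits as $\lambda_j\to\infty$. Since $\Phi^j\to\Phi$ in $L_2$, (3.17) follows. A convex combination with $0$ or $B1_Q$, of weight tending to zero, makes the integral exactly one.

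By (3.18), $\lim_j\|f_j-g\|_1=O(\kappa)$. It remains to show that $f_j\in\mathcal G(t,\delta)$ for small $\kappa$ and large $j$.

*Step 2: the limit of the bias.* Fix a decisive $\tau$. Let $H_j$ be bounded, with $1/\det H_j=O(\lambda_j^{\tau+1/2})$. Pass to a subsequence along which $H_j\to H_\infty$ and, for each $k$, the vector $H_j\xi_k(\lambda_j)$ either has a finite limit $u_k$ or tends to infinity in norm. The $k$ with finite limits form a subgroup $\Gamma$.

Take three generators of $\mathcal L(\Gamma)$, evaluated at $\lambda_j$, and append $e_4,\dots,e_d$. The images of these $d$ vectors under $H_j$ are bounded. Their determinant is therefore $O(1/\det H_j)$. Since degrees are integers, $c(\Gamma)\le\tau$.

The Fourier transform of $\overline{\chi_{j,k}}\,[K_{H_j}*(\Phi_k\chi_{j,k})]$ at $y$ is

$$\widetilde K\big(H_j\xi_k(\lambda_j)+H_jy\big)\,\widetilde{\Phi_k}(y).$$

Convolution with $K_{H_j}$ is a contraction in $L_2$. Dominated convergence thus gives $K_{H_j}*f_j\rightsquigarrow\Psi$, where $\Psi_k=0$ for $k\notin\Gamma$ and

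$$\widetilde{\Psi_k}(y)=\widetilde K(u_k+H_\infty y)\,\widetilde{\Phi_k}(y)\qquad\text{for }k\in\Gamma.$$

By (3.16),

$$\|K_{H_j}*f_j-f_j\|_2^2\to w\big(\mu(\mathbb Z^p)-\mu(\Gamma)\big)+\sum_{k\in\Gamma}\|\Psi_k-\Phi_k\|_2^2.\tag{3.19}$$

*Step 3: nearly optimal matrices.* Put $n_j=\lceil\lambda_j^{(\tau+1/2)/\gamma}\rceil$. Let $\Gamma^*$ be optimal for $\tau$, with generators $k_1,\dots,k_r$, and consider

$$H_j=\lambda_j^{-1/(4d)}\Big(I+\sum_{s=1}^r\xi_{k_s}(\lambda_j)\xi_{k_s}(\lambda_j)^T\Big)^{-1/2}.$$

The Cauchy–Binet formula gives $1/\det H_j=O(\lambda_j^{\tau+1/4})=o(n_j^\gamma)$. So $H_j\in\mathcal H_{n_j}$ for large $j$, and $V_{n_j}(H_j)\to0$.

For this sequence, Step 2 applies with $H_\infty=0$, $\Gamma\supset\Gamma^*$ and $u_k=0$ on $\Gamma^*$. By (3.16) and the optimality of $\Gamma^*$, we have $\Phi_k=0$ on $\Gamma\setminus\Gamma^*$. Hence

$$\limsup_jR^*_{n_j}(f_j)\le w\big(\mu(\mathbb Z^p)-\mu^*(\tau)\big).\tag{3.20}$$

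Now let $H_j$ be any $\eta_j$-optimal matrices for $(n_j,f_j)$, where $\eta_j\to0$. Since $V_{n_j}(H_j)$ is bounded and $H_j\in\mathcal H_{n_j}$,

$$1/\det H_j=O(n_j^\gamma)=O(\lambda_j^{\tau+1/2}).$$

The $H_j$ are also bounded. Otherwise, by (3.2), the squared bias would tend along a subsequence to $\|\Phi\|_2^2>w\mu(\mathbb Z^p)$, contrary to (3.20).

Step 2 therefore applies along any subsequence. Comparing (3.19) with (3.20), we see that $\Gamma$ is optimal, that $\Psi_k=\Phi_k$ on $\Gamma$, and that the variance term tends to zero. As $\tau$ is decisive, along the whole sequence

$$V_{n_j}(H_j)\to0,\qquad1_{Q^0}\,(K_{H_j}*f_j)\rightsquigarrow1_{Q^0}\big(g+(t-g)G_\tau\big).\tag{3.21}$$

*Step 4: the partition.* Let $\tau_1,\dots,\tau_m$ be the decisive integers not exceeding $\bar c$, with corresponding sample sizes $n_j^l$. Put $\eta_j=1/j+\max_l\rho'_{n_j^l}$. For each $l$ choose $\eta_j$-optimal matrices $H_j^l$, and let $g_j^l=K_{H_j^l}*f_j$. These functions take values in $[0,B]$. By (3.18) and (3.21),

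$$\int_{Q^0}\min_l(g_j^l-t)^2\to w\int(1-F^*)^2\le B^2\kappa.$$

Partition $Q^0$ according to the first minimizing index, and add $Q'\cup Q''$ to the first cell.

Relation (3.21) holds for every choice of $\eta_j$-optimal matrices. Therefore both $V_{n_j^l}(H)$ and $\|1_{Q^0}(K_H*f_j-g_j^l)\|_2$ tend to zero uniformly over these matrices. The left side of (3.14) for $f_j$ thus has upper limit at most $B^2\kappa+2vB^2$. This is less than $\delta$ for small $\kappa$. □

### 3.2 Proof of Theorems

**Proof of Theorem 1.** We use Baire category, as Saks (1934) did in the differentiation of integrals. By Lemmas 6 and 7, each $\mathcal G(t,\delta)$ is open and dense in $\mathcal D$.

Its intersection with $\mathcal U$ is dense in $\mathcal U$. To see this, let $u\in\mathcal U$ and take $f\in\mathcal G(t,\delta)$ close to $u$. In each dyadic cube $S$ of side $2^{-j}$, choose a subset of volume $B^{-1}\int_Sf$. The uniform densities $u_j$ on the unions of these subsets belong to $\mathcal U$ and converge weakly to $f$. By Lemma 6 they eventually lie in $\mathcal G(t,\delta)$. Moreover,

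$$\|u_j-u\|_1=\int_{\{u=0\}}u_j+\int_{\{u=B\}}(B-u_j)\to\|f-u\|_1.$$

Let $\mathcal G$ be the intersection of the sets $\mathcal G(t,2^{-k})$ over rational $t\in[0,B]$ and $k\ge1$. By Baire's theorem it has the stated topological properties.

Fix $f\in\mathcal G$ and a selector efficient at $f$. Let $\Omega_n'$ be the intersection of $\Omega_n$ with the event in (1.3), so that $P(\Omega_n')\to1$. We have $V_n\le R_n$. Hence, by Lemma 2 and (3.1), for large $n$ and on $\Omega_n'$ the matrix $\hat H$ is $\rho_n'$-optimal and

$$\|\hat f_{n,\hat H}-f_{\hat H}\|_2^2\le C\big(V_n(\hat H)+n^{-1/4}\big).$$

Fix a rational $t$, and put

$$r_n(x)=\mathbb E\Big[\big\{(\hat f_{n,\hat H}(x)-t)^2+(f_{\hat H}(x)-t)^2\big\}1_{\Omega_n'}\Big].$$

For each $k$, take the sample sizes and the partition in (3.14) with $\delta=2^{-k}$, and define $n(k,x)=n_l$ for $x\in Q_l$. Then $n(k,x)>2^k$, and for large $k$

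$$\int_Qr_{n(k,x)}(x)\,dx\le C2^{-k}.$$

Summing over $k$ shows that $r_{n(k,x)}(x)\to0$ for almost every $x$. For such $x$, both $\hat f_{n,\hat H}(x)$ and $f_{\hat H}(x)$ tend to $t$ in probability along the nonrandom sequence $n(k,x)$. As the rationals are countable and dense, (2.1) follows for both quantities.

A further subsequence converges almost surely. So for almost every $x$, with probability one every rational $t\in[0,B]$ is a limit point. The set of limit points is closed, and Fubini's theorem completes the proof. □

**Proof of Corollary 1.** Put

$$Z_n=\|\hat f_{n,\hat H}-f\|_2^2-\inf_{H\in\mathcal H_n}MISE_n(H).$$

By the hypothesis and (3.1), $\mathbb EZ_n\le C\rho_n$ for large $n$, and $Z_n\ge-C$. By Lemma 2, $Z_n\ge-Cn^{-1/4}$ on $\Omega_n$ for large $n$. Hence $\mathbb EZ_n^+\le C(\rho_n+n^{-1/4})$. By Markov's inequality, the selector is efficient at every $f\in\mathcal U$ with remainder $(\rho_n+n^{-1/4})^{1/2}$. Now apply Theorem 1. □

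**Proof of Theorem 2.** On $\Omega_n$, with $\delta_n=Cn^{-1/4}$, Lemma 2 gives for all $H$

$$(1-\delta_n)R_n(H,f)-\delta_n\le UCV(H)+\|f\|_2^2\le(1+\delta_n)R_n(H,f)+\delta_n.$$

The same bounds hold for $\|\hat f_{n,H}-f\|_2^2$. For large $n$ the infimum of $UCV$ is therefore finite on $\Omega_n$, and by (3.1)

$$\max\big\{R_n(\hat H,f),\ \|\hat f_{n,\hat H}-f\|_2^2\big\}\le R_n^*(f)+Cn^{-1/4}\qquad\text{on }\Omega_n.\tag{3.22}$$

Since $\sum_nP(\Omega_n^c)<\infty$, part (i) follows from (3.1). Part (ii) is Theorem 1 with $\rho_n=n^{-1/5}$. For its last assertion take $t=B-f(x)$ in (2.1). □

**Proof of Theorem 3.** Inequality (3.22) also holds for the diagonal family, with the infimum taken over that family, and this infimum also tends to zero.

If $\|f_{H_j}-f\|_2\to0$, then $H_j\to0$. Indeed, the $H_j$ are bounded by (3.2). Any limit $H_\infty$ satisfies $\widetilde K(H_\infty y)=1$ for $y$ near $0$, so $H_\infty=0$. Thus, for either selector, $\|\hat H\|$ is bounded on $\Omega_n$ by a nonrandom null sequence.

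At a continuity point, $f_H(x)\to f(x)$ as $H\to0$. For diagonal $H$ we use the theorem of Jessen, Marcinkiewicz and Zygmund (1935). For bounded $f$, it implies that at almost every $x$ the mean of $|f-f(x)|$ over an axis-parallel box centered at $x$ tends to zero with the diameter of the box. For any $a>0$, with $S=x+H[-a,a]^d$,

$$|f_H(x)-f(x)|\le\frac{K(0)(2a)^d}{|S|}\int_S|f-f(x)|+B\int_{\mathbb R^d\setminus[-a,a]^d}K.$$

Hence $f_H(x)\to f(x)$ for almost every $x$ as $H\to0$ through diagonal matrices.

Finally, fix $x\in Q$ and $\eta>0$. For each set $S$ in Lemma 1, Bernstein's inequality gives

$$P\Big(\Big|\frac1n\sum_i1_S(x-X_i)-P(x-X_1\in S)\Big|>\eta(|S|+n^{-\beta})\Big)\le2e^{-cn^{1-\beta}},$$

where $c>0$ depends only on $\eta$ and $B$. Take a union bound and integrate over the level sets of $K_H$. For large $n$ this gives

$$\sup_{H\in\mathcal H_n}|\hat f_{n,H}(x)-f_H(x)|\le C\eta$$

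outside an event of probability at most $Cn^Ce^{-cn^{1-\beta}}$. These probabilities and the $P(\Omega_n^c)$ are summable, which proves both assertions. □
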